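# Rates of Convergence, Optimal up to Logarithms, for Linear Inverse Problems on Periodic Sobolev Classes with an Unknown Design Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a regression function $f$ on the $d$-dimensional torus lie in a Sobolev ball of smoothness $p>0$. The errors are normal, and the design density is known only to lie between two positive constants. For every bounded linear operator $T$ into a Hilbert space, the minimax root mean squared error for $T(f)$ is determined up to a power of $\log n$, uniformly in $T$. It is attained by an estimator whose smoothing step does not depend on $T$. Up to a factor $n^{o(1)}$, the risk is the white noise risk plus the modulus of continuity of $T$ at $n^{-p/d}$. For a symbol of size $|j|^q$ with $q<p$, Koo's exponent $(p-q)/(2p+d)$ is correct exactly when $q\ge-\min(2p^2/d,\,d/2)$. The result is also applied to marginal integration and to a wave equation with small divisors.

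## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample with $E(Y|X)=f(X)$, and let $T$ be a known linear operator. Koo (1993) studied the estimation of $T(f)$ when $f$ has smoothness $p$ and $T$ has a polynomial symbol of order $q\ge0$. He obtained the rate $n^{-(p-q)/(2p+d)}$ by smoothing the data first and applying $T$ afterwards. His estimator does not use the design density, which may be arbitrarily rough, and yet it does as well as is possible in white noise.

We ask what happens for an arbitrary $T$. What is the rate when the design density is unknown, and can one smoothing step serve all operators?

Three examples will be followed. In each, $T\psi_j=\rho_j\psi_j$, where $\psi_j(x)=e^{2\pi ij\cdot x}$ for $j\in\mathbb Z^d$.

**Example 1** (Operators of any real order). Let $\rho_0=0$ and $|\rho_j|\asymp|j|^q$ with $q<p$. Negative $q$ gives fractional integration, and $q=-2$ solves Poisson's equation.

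**Example 2** (Marginal integration). Let $T$ integrate out the last $d-d_1$ variables, where $0\le d_1<d$; see Linton and Nielsen (1995).

**Example 3** (Wave equation). Let $d=2$ and let $\alpha>0$ be badly approximable, so that $|j_1-\alpha j_2|\ge c/|j|$ for $j\ne0$. Put $\rho_0=0$ and $\rho_j=|j|^\beta/(j_1^2-\alpha^2j_2^2)$, where $0\le\beta<p$. This is the problem of estimating a periodic solution of the forced wave equation in the Sobolev norm of order $\beta$.

For $p>d/2$, white noise behavior is expected from the equivalence theory of Brown and Low (1996) and Reiss (2008). In white noise, Donoho (1994) treated linear functionals through the modulus of continuity, and Johnstone and Raimondo (2004) treated a problem with small divisors. For a *given* design distribution, Pathak, Wainwright and Xiao (2024) characterized the minimax risk for all ellipsoids and quadratic losses. The examples will show that an unknown design can raise the risk by a power of $n$.

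For particular real-valued functionals, the effect of the design was studied by Robins et al. (2008, 2009), using higher order $U$-statistics and mixtures. The closest work I know is the preprint of Aronow, Kallus and Lopatto (2026), which I cite from memory. It treats missing-data means and related functionals over Hölder classes with a rough design, and finds a factor $\exp(-c\sqrt{\log n})$ in the rate. I claim neither that phenomenon nor the devices behind it, namely moment matching and polynomial approximation of inverse Gram matrices at several scales. For these devices see also Lepski, Nemirovski and Spokoiny (1999), Kong and Valiant (2018) and Wu and Yang (2019).

The contribution here is a single formula for all Hilbert-valued operators, over a class that may contain unbounded functions. The main step in the lower bound extracts a linear kernel from an arbitrary estimator. The upper bound uses such kernels in two steps.

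**Smoothing step.** Split $f$ into $O(\log^2n)$ components and a remainder, and estimate each component without bias. This step does not involve $T$.

**Inversion step.** Apply a regularized version of $T$ to each estimated component, and add.

Section 2 contains the theorem and Section 3 its proof. Three lemmas are proved in the Appendix.

## 2. Main result

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $H$ be the space of real functions on $\mathbb T^d$ with
$$\|f\|_H^2=\sum_j(1+|j|^{2p})|\langle f,\psi_j\rangle|^2<\infty .$$
Write $\mathcal F$ for its unit ball and put $\mathcal F(\varepsilon)=\{f\in\mathcal F:\|f\|_2\le\varepsilon\}$, so that $\mathcal F(1)=\mathcal F$. Let $G$ be a separable real Hilbert space with norm $\|\cdot\|$, and let $T:H\to G$ be bounded, linear and nonzero.

**Condition 1.** Given $X=x$, the response is $N(f(x),1)$, where $f\in\mathcal F$.

**Condition 2.** The density $g$ of $X$ satisfies $g_-\le g\le g_+$, where $0<g_-<1<g_+$ are known.

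For the trigonometric basis, Condition 2 is Koo's Condition 3. Define
$$R_n(T)=\inf_{\hat T}\ \sup_{f,g}\ \big(E\|\hat T-Tf\|^2\big)^{1/2}.$$

A *kernel* is a bounded measurable map $u:\mathbb T^d\to G$. Write $u[h]=\int uh$, and let $\|u\|_2$ and $\|u\|_\infty$ be the norms of $x\mapsto\|u(x)\|$. Set
$$B(u,\varepsilon)=\sup_{h\in\mathcal F(\varepsilon)}\|Th-u[h]\|,\qquad \omega(\varepsilon)=B(0,\varepsilon),$$
$$W(k)=\inf_u\big\{B(u,1)+k^{-1/2}\|u\|_2\big\},$$
$$L(\varepsilon,k)=\inf_u\big\{B(u,\varepsilon)+k^{-1/2}(\|u\|_2+\varepsilon\|u\|_\infty)\big\}.$$
Thus $\omega$ is the modulus of continuity of $T$. Within a factor $\sqrt2$, $W(k)$ is the linear minimax risk in white noise of level $k^{-1/2}$. Finally let
$$\kappa=\frac{\sqrt{g_+}-\sqrt{g_-}}{\sqrt{g_+}+\sqrt{g_-}},\qquad b_n(T)=W(n)+\sup_{m\ge n}\ \sup_{r=0,1,\dots}\kappa^r\,L\big(m^{-p/d},\,n(n/m)^r\big).\tag{2.1}$$

To interpret (2.1), cut the torus into $m$ cells. The design can conceal a fraction $\kappa^r$ of a signal of size $m^{-p/d}$ from every cell holding at most $r$ observations. At most about $n(n/m)^r$ cells hold more.

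Constants $c$ and $C$ depend only on $p,d,g_-,g_+$ and, in the examples, on the symbol. We write $A\lesssim A'$ for $A\le CA'$ and $A\lessapprox A'$ for $A\le C(\log n)^CA'$. The two-sided versions are $\asymp$ and $\approx$.

**Theorem.** *Under Conditions 1 and 2, for all $p>0$, $n\ge3$ and $T$,*
$$\frac{b_n(T)}{\log n}\lesssim R_n(T)\lessapprox b_n(T).$$
*The upper bound is attained with a smoothing step that does not depend on $T$. It remains valid if normality is replaced by $\operatorname{Var}(Y|X)\le1$.*

**Corollary 1.** *Under Conditions 1 and 2, uniformly in $T$,*
$$W(n)+e^{-C\sqrt{\log n}}\,\omega(n^{-p/d})\ \lesssim\ R_n(T)\ \lessapprox\ W(n)+\omega(n^{-p/d}).$$

So the unknown density acts nearly like a deterministic error of size $n^{-p/d}$ added to white noise. For the examples, put
$$E_n(\theta,\zeta)=n^{-\theta}\exp\Big\{-2\sqrt{\theta\zeta\log(1/\kappa)\log n}\Big\}.$$

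**Corollary 2.** *Under Conditions 1 and 2, the following hold up to powers of $\log n$. Outside the exceptional range, $R_n(T)\approx W(n)$.*

| Example | $W(n)$ | Exceptional range | $R_n(T)$ in that range |
|---|---|---|---|
| 1 | $n^{-\min\{(p-q)/(2p+d),\,1/2\}}$ | $p<d/2$ and $q<-2p^2/d$ | $E_n(p/d,\ 1-2p/d)$ |
| 2 | $n^{-p/(2p+d_1)}$ | $p<(d-d_1)/2$ | $E_n(p/d,\ 1-(2p+d_1)/d)$ |
| 3 | $n^{-(p-\beta)/(2p)}$ | $p<1$ | $E_n((p-\beta)/2,\ 1-p)$ |

*If $g$ is known, the rate $W(n)$ is achievable in all three examples for every $p$.*

For instance, for Poisson's equation with $d\ge4$, ignorance of the design changes the exponent exactly when $p<\sqrt d$.

## 3. Proof

The definitions give
$$\omega(\min\{\varepsilon,k^{-1/2}\})\le L(\varepsilon,k)\le\omega(\varepsilon),\qquad\omega(k^{-1/2})\le W(k).\tag{3.1}$$
Also, $L$ is nonincreasing in $k$, and for $t\ge1$,
$$\omega(t\varepsilon)\le t\,\omega(\varepsilon),\qquad L(t\varepsilon,k)\le tL(\varepsilon,k),\qquad L(\varepsilon,k/t)\le\sqrt t\,L(\varepsilon,k).\tag{3.2}$$

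Let $K=\lfloor p\rfloor+1$. Comparing Fourier weights shows that, for $0<\delta\le1$,
$$\|F\|_H\lesssim\delta^{-p}\big(\|F\|_2+\delta^K\|\nabla^KF\|_2\big).\tag{3.3}$$
Call functions $F_z$ *bumps of scale $\delta$ and heights $x_z$* if they are supported in cubes of side $O(\delta)$ with bounded overlap, and $|\nabla^iF_z|\lesssim x_z\delta^{-i}$ for $0\le i\le K$. By (3.3),
$$\sum_zx_z^2\lesssim\delta^{2p-d}\quad\text{implies}\quad\sum_zF_z\in C\mathcal F(\delta^p).\tag{3.4}$$

### Lower rates of convergence

Fix $R>R_n(T)$ and an estimator $\hat T$ whose maximal root mean squared error is at most $R$.

**Lemma 3.1.** $W(n)\lesssim R$.

The proof is in the Appendix.

Let $I\subset(-1/(2d),1/(2d))^d$ be a cube centered at zero, so small that $(1-|I|\gamma)/(1-|I|)\in[g_-,g_+]$ for every $\gamma\in[g_-,g_+]$. Choose a smooth even $\varphi\not\equiv0$ supported in $I$, with $0\le\varphi\le1$. Its Fourier transform $\hat\varphi$ is positive on $[-1/4,1/4]^d$.

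For an integer $N$, put $M=4N$. Let $\mathcal T_N$ be the real trigonometric polynomials with frequencies in $[-N,N]^d$. Let $K_N$ be convolution with $M^d\varphi(M\,\cdot)$, which has symbol $\hat\varphi(j/M)$. Fix a partition of the torus into cubes of side $1/M$, and let $\|u\|_*^2$ be the largest average of $\|u(x)\|^2$ over these cubes.

**Lemma 3.2.** *Let $N^d\ge n$, $r\ge1$, $\varepsilon=N^{-p}$ and $k=n(n/N^d)^r$. There is a square integrable $u:\mathbb T^d\to G$ such that*
$$\sup_{h\in\mathcal T_N,\ \|h\|_2\le\varepsilon}\|TK_Nh-u[h]\|+k^{-1/2}(\|u\|_2+\varepsilon\|u\|_*)\lesssim\kappa^{-r}R .$$

**Proof.** *Step 1: duality.* Let $\xi$ be a centered Gaussian element of $\mathcal T_N$ whose covariance $\Omega$ has trace at most $\varepsilon^2$. Let $v\ge0$ be constant on the cubes of the fixed partition, with $\int v\le\varepsilon^2$. The function
$$\Gamma(u;\Omega,v)=E\|TK_N\xi-u[\xi]\|^2+k^{-1}\int(1+v)\|u\|^2$$
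is convex in $u$. It is continuous and affine in $(\Omega,v)$, which ranges over a compact convex set. The infimum over $u$ and the maximum over $(\Omega,v)$ may therefore be interchanged [Fan (1953)]. It suffices to find, for each fixed $(\Omega,v)$, some $u$ with $\Gamma\lesssim\kappa^{-2r}R^2$.

*Step 2: a family of priors.* By Chebyshev's extremal theorem, the uniform distance on $[g_-,g_+]$ from $1$ to the span of $\gamma,\dots,\gamma^r$ is $2/(\kappa^r+\kappa^{-r})$. The Hahn–Banach theorem then gives a probability measure $\nu$ on this interval and a function $w$ with $|w|\le1$ such that
$$\int\gamma^iw\,d\nu=0\quad(1\le i\le r),\qquad\bar w=\int w\,d\nu\ge\kappa^r.\tag{3.5}$$

Fix a shift $t\in[0,1/M)^d$ and let $z$ range over the grid $t+M^{-1}\mathbb Z^d$ in the torus. The cube of side $1/M$ centered at $z$ will be called cell $z$. Put
$$\varphi_z(x)=\varphi(M(x-z)),\qquad\sigma_z^2=E\xi(z)^2,\qquad A_z^2=\sigma_z^2+v(z)+\varepsilon^2 .$$
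The grid integrates both $\xi^2$ and $v$ exactly, so $\sum A_z^2\le3M^d\varepsilon^2$. By (3.4) there is a constant $c_0\in(0,1]$ such that
$$f=c_0\sum_zs_zA_z\varphi_z\in\mathcal F\quad\text{for all signs }s_z .$$
Given $\gamma_z\in[g_-,g_+]$, let $g=\gamma_z$ on $z+I/M$, and let $g=(1-|I|\gamma_z)/(1-|I|)$ on the rest of cell $z$. Then Condition 2 holds and every cell has probability $M^{-d}$.

For $\vartheta=(\vartheta_z)$ with $|\vartheta_z|\le1/2$, draw the pairs $(\gamma_z,s_z)$ independently, with
$$\gamma_z\sim\nu,\qquad E(s_z|\gamma_z)=\vartheta_zw(\gamma_z).$$
Let $\mu(\vartheta)$ be the mean of $\hat T$ under the resulting mixture. Then
$$\Big\|\mu(\vartheta)-c_0\bar w\sum_z\vartheta_zA_zT\varphi_z\Big\|\le R.\tag{3.6}$$

At $\vartheta=0$, the signs in the empty cells remain independent and fair given the data and the other signs. Each cell is empty with probability at least $1-n/M^d\ge3/4$. Hence $c_0^2\sum A_z^2\|T\varphi_z\|^2\le2R^2$. This sum bounds the variance of $Tf$ for every $\vartheta$, and so
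$$E_\vartheta\|\hat T-\mu(\vartheta)\|^2\le6R^2.\tag{3.7}$$

*Step 3: information.* The mixture density of the sample is $\prod_z\ell_z$, where
$$\ell_z=\int\prod_{X_i\in\text{cell }z}g(X_i)\ \Big\{\frac{p_++p_-}2+\vartheta_zw(\gamma_z)\frac{p_+-p_-}2\Big\}\,\nu(d\gamma_z)$$
and $p_\pm$ is the conditional density of the responses in cell $z$ when $s_z=\pm1$. Let $S_z=\partial\log\ell_z/\partial\vartheta_z$. Given the assignment of observations to cells, these scores are independent and centered. They are therefore orthogonal.

Let $n_z$ be the number of observations in cell $z$. If none falls in $z+I/M$, then $p_+=p_-$. Otherwise $\prod g(X_i)$ is a polynomial in $\gamma_z$ of degree $n_z$ with no constant term. By (3.5), $S_z=0$ whenever $n_z\le r$.

In all cases,
$$|S_z|\le2\frac{|p_+-p_-|}{p_++p_-}=2\Big|\tanh\sum_ic_0A_z\varphi_z(X_i)Y_i\Big| .$$
Given the design and the signs, the sum is $N(\pm a,a)$ with $a\le n_zA_z^2$. The conditional second moment of $S_z$ is thus at most $8\min(1,a)$. Moreover,
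$$En_z1\{n_z>r\}\le En_z(n_z-1)\cdots(n_z-r)\le(n/M^d)^{r+1}\le kM^{-d}.$$
It follows that $ES_z^2\le16kM^{-d}A_z^2/(1+A_z^2)$. Since $\partial_z\mu=E(\hat T-\mu)S_z$, Bessel's inequality and (3.7) give
$$\sum_z\frac{1+A_z^2}{A_z^2}\,\|\partial_z\mu(\vartheta)\|^2\lesssim kM^{-d}R^2.\tag{3.8}$$

*Step 4: linearization.* Substitute $\vartheta_z=\Theta_z(\xi(z))$, where
$$\Theta_z(x)=c_1e^{\sigma_z^2/(2A_z^2)}\sin(x/A_z),\qquad c_1=\tfrac12e^{-1/2}.$$
Then $|\Theta_z|\le1/2$, $|\Theta_z'|\le1/(2A_z)$ and $E\Theta_z'(\xi(z))=c_1/A_z$. Put $U_z=E\{\Theta_z'(\xi(z))\,\partial_z\mu(\vartheta)\}$.

By Gaussian integration by parts, the orthogonal projection of a smooth function $F$ of $(\xi(z))_z$ with bounded derivatives onto the linear functions is $\sum_z\xi(z)E\partial_zF$. This also holds for a singular covariance. Applying the projection to the difference in (3.6) gives
$$E\Big\|\sum_z\xi(z)\,(U_z-c_0c_1\bar w\,T\varphi_z)\Big\|^2\le R^2.\tag{3.9}$$
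Jensen's inequality and (3.8) give
$$\sum_z(1+v(z))\|U_z\|^2\lesssim kM^{-d}R^2.\tag{3.10}$$

Define $u(z)=M^dU_z/(c_0c_1\bar w)$. As $t$ varies, this defines a measurable function on the torus. The average over $t$ of $\sum\xi(z)\varphi_z$ is $K_N\xi$, and that of $M^{-d}\sum\xi(z)u(z)$ is $u[\xi]$. Averaging (3.9) and (3.10) over $t$ and using convexity yields $\Gamma\lesssim R^2/\bar w^2\le\kappa^{-2r}R^2$. □

We now bound a term $(m,r)$ of (2.1). Increasing $r$ increases $L$, so at the cost of a constant we may assume $r\ge2p/d$. Put
$$\varepsilon=m^{-p/d},\quad k=n(n/m)^r,\quad N_i=2^i\lceil m^{1/d}\rceil,\quad k_i=n(n/N_i^d)^r .$$
Stop at the first index $i_*$ with $N_{i_*}^{-p}\le n^{-1/2}$, so that $i_*\lesssim\log n$. Let $u_i$ be given by Lemma 3.2 for $N_i$.

Choose a smooth even $\eta$ with $0\le\eta\le1$, equal to $1$ on $[-1/2,1/2]^d$ and supported in $[-1,1]^d$. Let $\Delta_0$ have symbol $\eta(j/N_0)$, and let $\Delta_i$ have symbol $\eta(j/N_i)-\eta(2j/N_i)$ for $i\ge1$.

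The symbol of $V_i=K_{N_i}^{-1}\Delta_i$ is one of two fixed smooth, even, compactly supported functions of $j/N_i$. By Poisson summation, its convolution kernel is $O(N_i^d(1+N_i|x|)^{-d-1})$. Hence
$$\|V_iu_i\|_2\lesssim\|u_i\|_2,\qquad\|V_iu_i\|_\infty\lesssim\|u_i\|_* .$$

Take $u=\sum_{i\le i_*}V_iu_i$. For $h\in\mathcal F(\varepsilon)$ we have $\|V_ih\|_2\lesssim N_i^{-p}$ and
$$Th-u[h]=\sum_i\big(TK_{N_i}V_ih-u_i[V_ih]\big)+T\Big(h-\sum_i\Delta_ih\Big).$$
The last term has norm $\lesssim\omega(n^{-1/2})\lesssim R$, by (3.1) and Lemma 3.1. Further, $k\ge k_i$, and $k^{-1/2}\varepsilon\lesssim k_i^{-1/2}N_i^{-p}$ because $dr/2\ge p$. Therefore
$$L(\varepsilon,k)\lesssim\kappa^{-r}R\log n .$$
Together with Lemma 3.1, this proves the lower bound.

### Achievability

By (3.1) and (3.2), the zero estimator has risk $\omega(1)\le\sqrt n\,W(n)$. We may therefore assume that $n$ is large. We may also use a Poisson number of observations with mean $n/2$, returning zero on the exponentially unlikely event that this number exceeds $n$. The observations then form a Poisson process.

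At level $l$, put $\delta=2^{-l}$, $m_l=\delta^{-d}$ and $\varepsilon_l=\delta^p$. For $z$ in the grid $\delta\mathbb Z^d$, let
$$Q_{l,z}=z+[-\delta,\delta]^d,\qquad Q^*_{l,z}=z+[-5\delta,5\delta]^d .$$
Let $\chi_{l,z}(x)=\chi((x-z)/\delta)$ be a smooth partition of unity with $\chi_{l,z}$ supported in $Q_{l,z}$.

Let $\mathcal P$ be the space of polynomials of degree less than $K$, and let $D=\dim\mathcal P$. On $Q=Q_{l,z}$ use a basis $e_Q$ of $\mathcal P$ that is orthonormal for the uniform distribution, obtained by rescaling a fixed basis. The size $|\pi|$ of a polynomial is the Euclidean norm of its coefficients in this basis.

Let $\pi_{l,z}$ be the projection of $f$ onto $\mathcal P$ in $L_2(Q_{l,z},g)$, and put $f_l=\sum_z\chi_{l,z}\pi_{l,z}$.

**Lemma 3.3.** *Let $2^l>10$. Then $f-f_l\in C\mathcal F(\varepsilon_l)$. There are $\tau_{l,z}\in\mathcal P$ such that the numbers $A_{l,z}^2=m_l\int_{Q^*_{l,z}}(f-\tau_{l,z})^2$ satisfy $\sum_zA_{l,z}^2\lesssim m_l\varepsilon_l^2$.*

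The proof is in the Appendix.

Let $r_n$ be the least integer with $\kappa^{r_n}\le n^{-1-p/d}$, and let $B_n=C_1(\log n)^6$ with $C_1$ large. Let $l_0$ be the last level with $B_nm_l\le n$, and let $l_1$ be the first level $l\ge l_0$ with $\varepsilon_l\le n^{-1/2}$. We shall estimate $f_{l_0}$ and the differences
$$f_l-f_{l-1}=\sum_{z,z'}\chi_{l,z}\chi_{l-1,z'}(\pi_{l,z}-\pi_{l-1,z'}),\qquad l_0<l\le l_1 .$$
The sum runs over intersecting cubes, both of which lie in $Q^*_{l,z}$.

The projection on a cube $Q$ has coefficients $\Sigma_Q^{-1}y_Q$, where
$$\Sigma_Q=|Q|^{-1}E\,e_Q(X)e_Q(X)^t1_Q(X),\qquad y_Q=|Q|^{-1}E\,Ye_Q(X)1_Q(X).$$
Thus each of $\pi_{l_0,z}$ and $\pi_{l,z}-\pi_{l-1,z'}$ has the form $\Lambda(\Sigma^{-1}y)$. Here $\Sigma$ is block diagonal with one or two blocks and has spectrum in $[g_-,g_+]$. The map $\Lambda$ into $\mathcal P$ is linear, known and of bounded norm.

Let $\lambda$ list the coefficients of $\tau_{l,z}$ in the one or two bases, and set $y^\circ=y-\Sigma\lambda$. Then $|y^\circ|\lesssim A_{l,z}$. As an identity between polynomials in $(\Sigma,y)$,
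$$\Lambda(\operatorname{adj}(\Sigma)y)=\Lambda(\operatorname{adj}(\Sigma)y^\circ)+\det(\Sigma)\Lambda\lambda,\qquad\Lambda\lambda=\begin{cases}\tau_{l_0,z},&l=l_0,\\0,&l>l_0.\end{cases}\tag{3.11}$$

It remains to expand $1/\det\Sigma$. Put $c_*=(\sqrt{g_-}+\sqrt{g_+})^2/4$ and define $U$ by $\Sigma=c_*(1-2\kappa U+\kappa^2)$. Then $U$ is symmetric with spectrum in $[-1,1]$. Define polynomials $P_r$, of degree at most $r$ in the entries of $\Sigma$, by
$$\det\{c_*(1-2tU+t^2)\}^{-1}=\sum_{r\ge0}t^rP_r(\Sigma).$$

For complex $|t|\le1-1/r_n$, the singular values of $1-2tU+t^2$ are at least $r_n^{-2}$. They remain at least $r_n^{-2}/2$ under complex perturbations of $\Sigma$ of size $cr_n^{-2}$. On this neighborhood Cauchy's inequality gives $|P_r|\lesssim r_n^{4D}(1-1/r_n)^{-r}$. Hence, on the same neighborhood,
$$|P_r|\lessapprox1\quad(r\le r_n),\qquad\Big|\frac1{\det\Sigma}-\sum_{r\le r_n}\kappa^rP_r(\Sigma)\Big|\lessapprox\kappa^{r_n}.\tag{3.12}$$

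Put $\Phi_r=P_r(\Sigma)\Lambda(\operatorname{adj}(\Sigma)y)$. This is a polynomial of degree at most $r+2D$ in the expectations $(\Sigma,y)$. Estimate each monomial $EV_1\cdots EV_j$ by
$$(n/2)^{-j}\sum_{i_1,\dots,i_j\text{ distinct}}V_1(X_{i_1},Y_{i_1})\cdots V_j(X_{i_j},Y_{i_j}).$$
This gives an unbiased estimator $\hat\Phi_r$ that uses only the observations in $Q^*_{l,z}$. At level $l_0$, write $\hat\Phi=\sum_{r\le r_n}\kappa^r\hat\Phi_r$.

**Lemma 3.4.** *At level $l_0$, $E|\hat\Phi-E\hat\Phi|^2\lessapprox1+A_{l_0,z}^2$. For $l>l_0$ and $r\le r_n$,*
$$E|\hat\Phi_r-\Phi_r|^2\lessapprox(1+A_{l,z}^2)(B_nm_l/n)^{r+2D}.$$

The proof is in the Appendix.

The smoothing step returns the functions
$$\hat F_0=\sum_z\chi_{l_0,z}\hat\Phi^{(z)},\qquad\hat F_{l,r}=\sum_{z,z'}\chi_{l,z}\chi_{l-1,z'}\hat\Phi_r^{(z,z')}\qquad(l_0<l\le l_1,\ r\le r_n).$$
Let $F_0$ and $F_{l,r}$ be their means. For some $C_n\lessapprox1$,
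$$f=F_0+\sum_{l,r}\kappa^rF_{l,r}+e,\qquad F_0\in C_n\mathcal F,\quad F_{l,r}\in C_n\mathcal F(\varepsilon_l),\quad e\in C_n\mathcal F(n^{-1/2}).\tag{3.13}$$

To see this, note that by (3.11) and (3.12), $F_{l,r}$ is a sum of bumps of heights $\lessapprox A_{l,z}$, so (3.4) applies. The remainder $e$ consists of $f-f_{l_1}$ and the errors from truncating at $r_n$. These errors are sums of bumps of heights $\lessapprox\kappa^{r_n}A_{l,z}$ for $l>l_0$, and $\lessapprox\kappa^{r_n}\sqrt n$ at level $l_0$. By (3.4) and the choice of $r_n$, they lie in $C_nn^{-1/2}\mathcal F$. Lemma 3.3 now gives the assertions about $e$ and $F_0$.

The inversion step returns
$$\hat T_n=u_0[\hat F_0]+\sum_{l,r}\kappa^ru_{l,r}[\hat F_{l,r}].$$
Here $u_0$ attains $W(n)$ within a factor $2$, and $u_{l,r}$ attains $L(\varepsilon_l,k_{l,r})$ within a factor $2$, where
$$k_{l,r}=n\{n/(B_nm_l)\}^{r+2D-1}.$$

First consider $u=u_{l,r}$. Each summand of $\hat F_{l,r}$ is independent of all but boundedly many others. By Lemmas 3.3 and 3.4,
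$$E\|u[\hat F_{l,r}-F_{l,r}]\|^2\lessapprox\Big(\frac{B_nm_l}n\Big)^{r+2D}\sum_z\frac{1+A_{l,z}^2}{m_l}\int_{Q_{l,z}}\|u\|^2\lessapprox\frac{\|u\|_2^2+\varepsilon_l^2\|u\|_\infty^2}{k_{l,r}} .$$
With (3.13), the root mean squared error of $u[\hat F_{l,r}]$ for $TF_{l,r}$ is $\lessapprox L(\varepsilon_l,k_{l,r})$. Since $B_nm_l>n$, (3.2) and (2.1) show that this is $\lessapprox\kappa^{-r}b_n(T)$.

At the base level, write $m=m_{l_0}$ and $\varepsilon=\varepsilon_{l_0}$, so that $m\approx n$. The bias of $u_0[\hat F_0]$ for $TF_0$ is $\lessapprox W(n)$. The same variance calculation gives
$$E\|u_0[\hat F_0-F_0]\|^2\lessapprox m^{-1}\|u_0\|_2^2+\max_h\|u_0[h]\|^2,$$
where $h$ ranges over the functions $\varepsilon\sqrt m\,\chi_{l_0,z}\pi$ with $\pi$ a basis polynomial.

Each such $h$ lies in $C\mathcal F(\varepsilon)$ and has $\int|h|\lesssim\varepsilon/\sqrt m$. For any kernel $u$, therefore, $\|Th\|\lesssim B(u,\varepsilon)+\varepsilon m^{-1/2}\|u\|_\infty$. Consequently
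$$\|u_0[h]\|\lesssim W(n)+\|Th\|\lesssim W(n)+L(\varepsilon,m)\lessapprox b_n(T).$$

Finally, $\|Te\|\lessapprox\omega(n^{-1/2})\le W(n)$. There are $O(\log^2n)$ terms in (3.13), so Minkowski's inequality completes the proof of the theorem. □

### Proof of the corollaries

The upper bound in Corollary 1 follows from $L\le\omega$. For the lower bound, take $m=ne^{\sqrt{\log n}}$ and $r=\lceil\sqrt{\log n}\rceil$. Then $n(n/m)^r\le1$, so the corresponding $L$ equals $\omega(m^{-p/d})$ by (3.1). Now use (3.2) and Lemma 3.1.

For Corollary 2, let $\varepsilon\le1$, $N\ge1$, and let $J$ be a symmetric subset of $\{|j|\le N\}$. Then
$$L(\varepsilon,k)\lesssim\sup_{j\notin J}|\rho_j|\min(\varepsilon,|j|^{-p})+\Big(k^{-1}\sum_J|\rho_j|^2\Big)^{1/2}\tag{3.14}$$
and, if $J$ is nonempty,
$$L(\varepsilon,k)\gtrsim\min_J|\rho_j|\cdot\min\big\{(\#J/k)^{1/2},\ \varepsilon,\ N^{-p}\big\}.\tag{3.15}$$
Both bounds also hold for $W(k)$, with $\varepsilon=1$.

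For (3.14), use $u(x)=\sum_J\rho_j\overline{\psi_j(x)}\psi_j$, whose norm does not depend on $x$. When $g$ is known, the estimator $n^{-1}\sum u(X_i)Y_i/g(X_i)$ attains this bound with $\varepsilon=1$ and $k=n$.

For (3.15), let $h$ be a uniformly random translate of $a\sum_J\psi_j$, where $a\le k^{-1/2}$ is as large as $h\in\mathcal F(\varepsilon)$ permits. Then $E\|u[h]\|^2\le\|u\|_2^2/k$ for every kernel $u$, and the triangle inequality applies.

In Example 1, balls and shells $J$ give the stated $W(n)$. If $q\ge0$, then $\omega(n^{-p/d})\lesssim n^{-(p-q)/d}\lesssim W(n)$. If $q<0$, put $q'=\min(|q|,d/4)$. Take a fixed $J$ in (3.15). In (3.14), take the ball of radius $(k\varepsilon^2)^{1/d}$ if $k\varepsilon^2\ge1$, and the empty set otherwise. This gives
$$\varepsilon\min\{1,(k\varepsilon^2)^{-1}\}^{1/2}\lesssim L(\varepsilon,k)\lesssim\varepsilon\min\{1,(k\varepsilon^2)^{-1}\}^{q'/d}.$$

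In Example 2, balls in $\mathbb Z^{d_1}\times\{0\}$ give $L(\varepsilon,k)\asymp\min\{\varepsilon,k^{-p/(2p+d_1)}\}$ and the stated $W(n)$.

In Example 3, the numbers $j_1-\alpha j_2$ with $|j|\le N$ are separated by $c/N$, and so are the numbers $j_1+\alpha j_2$. One of these two factors is always of order $|j|$. Hence
$$\sum_{N/2<|j|\le N}(j_1^2-\alpha^2j_2^2)^{-2}\lesssim1 .$$
Dirichlet's theorem and bad approximability supply a $j$ with $|j|\asymp N$ and $|j_1^2-\alpha^2j_2^2|\lesssim1$. Using $J=\{\pm j\}$ in (3.15) and balls in (3.14), we obtain the stated $W(n)$ and
$$L(\varepsilon,k)\approx\min\{\varepsilon,k^{-1/2}\}^{1-\beta/p}\qquad(k\le n).$$

Outside the exceptional ranges, $\omega(n^{-p/d})\lessapprox W(n)$, and Corollary 1 applies. Inside them, take $(\theta,\zeta)$ from the table. Up to logarithms, $L(m^{-p/d},k)$ then lies between two expressions of the form $m^{-\theta}\min(1,m^{1-\zeta}/k)^a$ with $a>0$.

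Write $m=ne^x$ and $\tau=\log(1/\kappa)$. It remains to minimize
$$\theta x+\tau r+a\{\zeta\log n-(r+1-\zeta)x\}_+ .$$
At $x=\sqrt{\tau\zeta\log n/\theta}$ and $r=\lceil\zeta\log n/x\rceil$, this is at most $2\sqrt{\theta\tau\zeta\log n}+\tau$. In general, with $y=(r+1)x$, it is at least
$$2\sqrt{\theta\tau y}+a(\zeta\log n-y)_+-\tau .$$
This function is concave on $[0,\zeta\log n]$ and increasing afterwards. For large $n$, its minimum is therefore $2\sqrt{\theta\tau\zeta\log n}-\tau$. So the supremum in (2.1) is $\approx E_n(\theta,\zeta)$, which dominates $W(n)$. □

## Appendix

**Proof of Lemma 3.1.** Let $\xi$ be a centered Gaussian element of a finite-dimensional subspace of $H$. Suppose that $E\|\xi\|_H^2\le1$ and that its covariance in $L_2$ has eigenvalues at most $1/n$. We claim that
$$E\|T\xi\|^2\lesssim R^2.\tag{A.1}$$

Take $g\equiv1$ and the prior $f=\xi/64$, and put $\sigma^2=E\|Tf\|^2$. In standardized coordinates the posterior covariance is $(1+Z)^{-1}$, where $Z$ is a nonnegative definite matrix with $EZ\le1$. By operator convexity of the inverse, its mean is at least $1/2$. The Bayes risk is thus at least $\sigma^2/2$.

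Project $\hat T$ onto the ball of radius $8\sigma$. Since $E\|Tf\|^4\le3\sigma^4$, the event $\mathcal E=\{f\notin\mathcal F\text{ or }\|Tf\|>8\sigma\}$ has probability at most $4/8^4$. Off $\mathcal E$, projection does not increase the error. Therefore
$$\sigma^2/2\le R^2+E(8\sigma+\|Tf\|)^21_{\mathcal E}\le R^2+\sigma^2/4,$$
which proves (A.1). The case of rank one gives $\omega(n^{-1/2})\lesssim R$.

Choose $N\ge n^{1/(2p)}$. The part of $h\in\mathcal F$ orthogonal to $\mathcal T_N$ lies in $\mathcal F(n^{-1/2})$. A linear map $S:\mathcal T_N\to G$ has a kernel $u$ with $\|u\|_2=\|S\|_{HS}$. So it suffices to bound
$$\inf_S\ \max_\Omega\ \big\{E\|(T-S)\xi\|^2+n^{-1}\|S\|_{HS}^2\big\},$$
where $\xi\sim N(0,\Omega)$ in $\mathcal T_N$ and $E\|\xi\|_H^2\le1$.

Interchange the infimum and the maximum as in Lemma 3.2. If $\Omega$ has eigenpairs $(\lambda_i,e_i)$, the infimum over $S$ equals
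$$\sum_i\frac{\lambda_i}{1+n\lambda_i}\|Te_i\|^2 .$$
This is $\lesssim R^2$ by (A.1), applied with covariance $\Omega(1+n\Omega)^{-1}$. □

**Proof of Lemma 3.3.** Write $f=f'+f''$, where $f'$ contains the frequencies $|j|\le1/\delta$. Then $f''\in\mathcal F(\delta^p)$ and $\delta^K\|\nabla^Kf'\|_2\lesssim\delta^p$.

The Bramble–Hilbert lemma gives $\tau_{l,z}\in\mathcal P$ such that, with norms taken in $L_2(Q^*_{l,z})$,
$$\delta^i\|\nabla^i(f'-\tau_{l,z})\|\lesssim\delta^K\|\nabla^Kf'\|,\qquad0\le i\le K .$$
The cubes have bounded overlap, so $\sum A_{l,z}^2\lesssim m_l\varepsilon_l^2$. Since $\pi_{l,z}-\tau_{l,z}$ is the projection of $f-\tau_{l,z}$, its size is $\lesssim A_{l,z}$. In the decomposition
$$f-f_l=f''+\sum_z\chi_{l,z}(f'-\tau_{l,z})+\sum_z\chi_{l,z}(\tau_{l,z}-\pi_{l,z}),$$
apply Leibniz's rule and (3.3) to the first sum, and (3.4) to the second. □

**Proof of Lemma 3.4.** Let $\Psi$ be a polynomial of degree at most $J$ in $\mu=EV(X,Y)$, where $V$ is a vector with $E|V|^2<\infty$. Let $\hat\Psi$ be the unbiased estimator defined in Section 3. The Fock space identity for Poisson processes [Last and Penrose (2011)] takes the form
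$$\operatorname{Var}\hat\Psi=\sum_{j=1}^J\frac{E\,|\partial^j\Psi(\mu)[V^{(1)},\dots,V^{(j)}]|^2}{j!\,(n/2)^j},$$
where the $V^{(i)}$ are independent copies of $V(X,Y)$. The right side is unchanged by a linear change of coordinates or by adding a constant to $\Psi$.

Suppose that $|\Psi|\le b$ on the complex ball of radius $\eta$ about $\mu$. Cauchy's inequality gives $|\partial^j\Psi(\mu)[v_1,\dots,v_j]|\le b(j/\eta)^j\prod|v_i|$. Hence
$$\operatorname{Var}\hat\Psi\le b^2\sum_{j=1}^J\Big(\frac{2J^2E|V|^2}{n\eta^2}\Big)^j.\tag{A.2}$$

Write $A=A_{l,z}$ and use the coordinates $(\Sigma,\ y^\circ/\sqrt{1+A^2})$. Passing from $y$ to $y^\circ$ replaces $Y$ by $Y-\tau_{l,z}(X)$. Since $\operatorname{Var}(Y|X)\le1$, we have $E|V|^2\lesssim m_l$. Take $\eta=cr_n^{-2}$ and $J\le r_n+2D$. If $C_1$ is large enough, the ratio in (A.2) is at most $B_nm_l/n$.

For $l>l_0$, (3.11) and (3.12) give $|\Phi_r|\lessapprox\sqrt{1+A^2}$ on the ball. Applying (A.2) to each coefficient, with $J=r+2D$ and $B_nm_l>n$, proves the second assertion.

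At level $l_0$ we have $|\tau_{l_0,z}|\lesssim\sqrt n$, so the same two displays give
$$\Big|\sum_{r\le r_n}\kappa^r\Phi_r-\tau_{l_0,z}\Big|\lessapprox\sqrt{1+A^2}+\kappa^{r_n}\sqrt n\lessapprox\sqrt{1+A^2}$$
on the ball. Since $B_nm_{l_0}\le n$, the first assertion follows from (A.2). □

## References

Aronow, P. M., Kallus, N. and Lopatto, P. (2026). Nearly minimax rates for functional estimation under rough random design. Preprint; cited from memory and not used in the proofs.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24** 2384–2398.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* **32** 1781–1804.

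Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.* **31**.

Koo, J.-Y. (1993). Optimal rates of convergence for nonparametric statistical inverse problems. *Ann. Statist.* **21** 590–599.

Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* **150** 663–690.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

Linton, O. and Nielsen, J. P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika* **82** 93–100.

Pathak, R., Wainwright, M. J. and Xiao, L. (2024). Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Ann. Statist.* **52**.

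Reiss, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36** 1957–1982.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47** 857–883.
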